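# How many bits are needed for the marginal densities and conditional quantiles of a wide data set?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The quick kernel estimator of Cheng, Chu and Lin replaces a massive data set by bin counts, from which marginal densities, conditional densities and conditional quantiles are read. We study how small any summary serving these purposes can be. Suppose that there are $d$ fields, that root mean integrated squared error $\varepsilon$ is required and attainable, and that $d$ is at most polynomial in $1/\varepsilon$. Suppose also that the requested margins are bounded above and below and have $s$ square integrable derivatives. Put $\Lambda=\log(1/\varepsilon)$. For all marginal or conditional densities of a fixed order $m\ge2$, the least number of bits has exact order $\varepsilon^{-m/s}\min\{d^m,d\Lambda\varepsilon^{-2}\}$, the smaller of the costs of tables and of a subsample. Conditional quantiles can have a third regime, where a mixture of the two is polynomially cheaper than either. With $s=2$, half of the fields as responses and one predictor at a time, the exact order is
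$$\min\{d^2\varepsilon^{-2/3},\ d^{7/4}\Lambda^{1/4}\varepsilon^{-1},\ d\Lambda\varepsilon^{-5/2}\}.$$
For all $m$-variate distribution functions in the uniform norm, assuming only bounded univariate densities, the order is $\min\{d^{(m+1)/2}/\varepsilon,\ d/\varepsilon^2\}$ up to logarithmic factors.

KEY WORDS: binning; conditional quantile; lower bound; marginal density estimation; metric entropy

## 1. INTRODUCTION

A database with many fields is usually explored a few fields at a time. The analyst plots pairwise densities, or asks how the quantiles of one variable move with another. When the database is massive, one would like to answer all such questions from a summary prepared in advance. Cheng, Chu and Lin [1] proposed a fine multivariate histogram for this purpose. They showed that smoothing it retains the asymptotic mean square error of the ordinary kernel estimator, and they derived marginal densities, conditional densities and conditional quantiles from the same array. We ask how far the storage can be reduced by any method when the number of fields is large.

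For a single margin the question is well understood. Hall and Wand [2] analysed the accuracy of binning. The cost of describing one smooth function goes back to Kolmogorov and Tikhomirov [3], and has statistical versions in Zhu and Lafferty [4] and Turner *et al.* [5]. Wei and Yi [6] found the exact order for one bivariate distribution function. These costs cannot simply be added over margins, because all the margins come from one distribution.

The closest work on many margins concerns binary fields. Liberty *et al.* [7] showed that, when there are too many queries to store the answers, a random subsample is an essentially optimal summary of itemset frequencies. Van Gucht *et al.* [8] and Alon and Klartag [9] give related sharp bounds for pairs and for inner products.

We show that for smooth marginal and conditional densities the better of tables and a subsample is again optimal, up to a constant factor. For distribution functions, and for conditional quantiles with fewer predictors than derivatives, this dichotomy fails by a polynomial factor, and we find the exponents that replace it. To our knowledge these orders are new.

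Combining stored aggregates with a sample is an established database technique [10, 11], and a similar square-root balance occurs in distributed quantile computation [12]. Random tables were used for lower bounds in [7, 13]. Our main tool is a covering bound for the margins of a random table with alphabets of arbitrary and unequal sizes. It loses no logarithmic factor in the applications to densities, and it survives smoothing.

Section 2 reviews the quick estimator and describes two basic summaries. Section 3 introduces the mixed summaries. The storage bounds are stated in Section 4 and proved in Section 5, and Section 6 concludes.

## 2. SUMMARIES FOR MARGINAL DENSITIES

Let $X_1,\ldots,X_n$ be independent with law $P$ on $[0,1]^d$. Fix integers $m\ge2$ and $s\ge1$, and put $q=m-1$. For a set $S$ of $m$ fields, $f_S$ and $F_S$ denote the marginal density and distribution function. The target error is $\varepsilon$, and $\Lambda=\log(1/\varepsilon)$.

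### 2.1. The quick kernel estimator

The estimator of [1] bins the data with width $b$ and smooths the counts with bandwidth $h$, where $b=o(h^2)$. By Theorem 4.1 of [1], the bias has order $h^2$. The variance has order $(nh^m)^{-1}$ for a marginal or conditional density involving $m$ fields, and order $(nh^q)^{-1}$ for a conditional quantile given $q$ fields. The best resulting errors are of orders $n^{-2/(m+4)}$ and $n^{-2/(q+4)}$. The full array has $b^{-d}$ entries, and separate arrays for all margins have about $d^mb^{-m}$.

### 2.2. Tables and records

We first bin all observations with a width $b$ equal to a sufficiently high fixed power of $\varepsilon$. A binned observation is called a *record*, and occupies $O(d\Lambda)$ bits.

Let $\phi_1,\phi_2,\ldots$ be the orthonormal Legendre polynomials on $[0,1]$, with $\phi_l$ of degree $l-1$. For a multi-index $a$, let $\phi_a$ be the tensor product and $\bar a$ the largest entry of $a$. We approximate $f_S$ by the terms with $\bar a^{\,s}<1/\varepsilon$ in its expansion $\sum_a\theta_a\phi_a$. Each $\theta_a$ is the expectation of $\phi_a$, so there are two natural summaries.

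- **Tables.** For every $S$, store the vector of sample means of the retained $\phi_a$, rounded to the nearest point of a fixed net.
- **Records.** Store the first $\lceil\varepsilon^{-2-m/s}\rceil$ records, and compute the means from them on request.

A conditional density is estimated by a ratio, with the denominator truncated below at $1/2$.

## 3. MIXED SUMMARIES FOR CONDITIONAL QUANTILES AND DISTRIBUTION FUNCTIONS

Consider a margin $f(x,y)=\sum\theta_{a,l}\phi_a(x)\phi_l(y)$ with predictors $x\in[0,1]^q$ and response $y$. Let $F(y|x)$ be the conditional distribution function and $\zeta(p|x)$ its inverse. Integration in $y$ divides the $l$th coefficient by about $l$. Coefficients with large $l$ are therefore numerous, but need little accuracy.

Put $w_{a,l}=l^{-1}\max(\bar a,l)^{-s}$ and retain the coefficients with $w_{a,l}>\varepsilon$. They all have $l<\eta_0$, where $\eta_0=\varepsilon^{-1/(s+1)}$. Given a cut-off $\eta\ge1$, the summary has two parts.

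1. For each requested margin, a table holds the sample versions of the retained $\theta_{a,l}/l$ with $l<\eta$, rounded to a net.
2. The first $N=\lceil\varepsilon^{-2-q/s}\eta^{-1-q/s}\rceil$ records supply the retained coefficients with $l\ge\eta$, for all margins at once. No records are kept if $\eta\ge\eta_0$.

To decode, integrate the estimated series from $0$ to $y$, and divide by the larger of $1/2$ and the value at $y=1$. For each $x$, project the result in $L^2[0,1]$ onto the distribution functions, and invert it.

For the functions $F_S$ we split by mass. Use bins of width $2^{-r}$, where $r=\lceil\log_2(1/\varepsilon)\rceil$, and put $R=(r+1)^m$ and $\tau=\varepsilon d^{q/2}$. A *dyadic box* in a margin is a product of dyadic intervals of length at least $2^{-r}$. It is *heavy* if its empirical mass is at least $\tau$.

We store the heavy boxes of all margins, with their masses to accuracy $\varepsilon/R$, and a subsample of $O(R\tau\Lambda/\varepsilon^2)$ records. A grid orthant is a disjoint union of at most $R$ dyadic boxes. The masses of its heavy boxes are looked up, and the remainder is estimated from the subsample.

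## 4. ASYMPTOTIC STORAGE BOUNDS

A *$B$-bit summary* consists of an arbitrary, possibly randomized, map from the sample to $\{0,1\}^B$, and a deterministic decoder. Fix $L>0$. Call $f_S$ *regular* if $1/2\le f_S\le2$ and its weak derivatives of orders $1,\ldots,s$ have $L^2$ norm at most $L$. Table I lists five tasks.

**Table I. The tasks and their classes of distributions.**

| Task | Functions requested | Condition on $P$ |
|---|---|---|
| MD | All $m$-variate marginal densities | All $m$-variate margins are regular |
| CD | Densities of each field given any $q$ others | The same |
| CQ | Quantiles of each of the first $\lfloor d/2\rfloor$ fields (responses) given any $q$ of the rest (predictors) | The margins involved are regular |
| PQ | Quantiles of each field given any one other ($m=2$) | All bivariate margins are regular |
| DF | All $m$-variate distribution functions | Univariate densities are at most 2 |

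For the first four tasks the loss is the integrated squared error, averaged over the requested functions. For quantiles the integral is over both $p$ and $x$. For DF the loss is $\max_S\|\hat F_S-F_S\|_\infty^2$. Let $B_{\rm MD},\ldots,B_{\rm DF}$ be the least $B$ for which the expected loss can be made at most $\varepsilon^2$ throughout the class.

The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $m,s,L$ and the number $A$ below. We make two assumptions.

(A1) $2m\le d\le\varepsilon^{-A}$ for a fixed $A>0$, and $\varepsilon$ is sufficiently small.

(A2) For a sufficiently large $C$, $n\ge C\varepsilon^{-2-m/s}$ in MD and CD, $n\ge C\varepsilon^{-2-q/s}$ in CQ and PQ, and $n\ge C\Lambda\varepsilon^{-2}$ in DF.

Assumption (A2) is used only for the upper bounds. The lower bounds hold for every $n$.

**Theorem 4.1**
Under (A1) and (A2),
$$B_{\rm MD}\asymp B_{\rm CD}\asymp\varepsilon^{-m/s}\min\{d^m,\ d\Lambda\varepsilon^{-2}\}.$$

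For quantiles, define
$$G=\max_{1\le\eta\le\eta_0}(\varepsilon\eta)^{-q/s}\min\{d^m\eta,\ d\Lambda\varepsilon^{-2}\eta^{-1}\}.\tag{1}$$
The two terms in the minimum agree at $\eta_*=(\Lambda/d^q)^{1/2}/\varepsilon$. Hence
$$G=\begin{cases}\min\{d^m\varepsilon^{-m/(s+1)},\ d^m\varepsilon^{-1}(\Lambda/d^q)^{(s-q)/(2s)},\ d\Lambda\varepsilon^{-2-q/s}\},&q<s,\\[2pt] \varepsilon^{-q/s}\min\{d^m,\ d\Lambda\varepsilon^{-2}\},&q\ge s.\end{cases}$$

**Theorem 4.2**
Assume (A1) and (A2).

(a) If $q\ne s$, then $B_{\rm CQ}\asymp G$. If $q=s$, then $cG\le B_{\rm CQ}\le C\Lambda G$.

(b) If $m=2$ and $s\ge2$, then $cG/\Lambda\le B_{\rm PQ}\le CG$. If also $d\le\varepsilon^{-2+\gamma}$ for a fixed $\gamma>0$, then $B_{\rm PQ}\asymp G$, with constants depending also on $\gamma$.

**Theorem 4.3**
Under (A1) and (A2),
$$c\min\{d^{(m+1)/2}\varepsilon^{-1},\ d\varepsilon^{-2}\}\le B_{\rm DF}\le C\Lambda^{m+2}\min\{d^{(m+1)/2}\varepsilon^{-1},\ d\varepsilon^{-2}\}.$$

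**Remark 4.1**
Take $s=2$, and let $\varepsilon$ be a sufficiently large multiple of the rate in Section 2.1. The marginal densities then need
$$B_{\rm MD}\asymp\min\{d^mn^{m/(m+4)},\ dn\log n\}$$
bits. Once $d^{m-1}\ge n^{4/(m+4)}\log n$, no summary with this accuracy is smaller, by more than a constant factor, than the list of all $n$ binned observations.

**Remark 4.2**
With $s=2$ and $q=1$, the corresponding order for conditional quantiles is
$$B_{\rm CQ}\asymp\min\{d^2n^{4/15},\ d^{7/4}n^{2/5}(\log n)^{1/4},\ dn\log n\}.$$
The three terms are the costs of tables, of the mixed summary and of records. The middle one is smallest for $d$ between the orders $n^{8/15}\log n$ and $n^{4/5}\log n$. For distribution functions the gain is larger. When $m=2$ and $d\asymp1/\varepsilon$, separate tables and a random subsample each take about $\varepsilon^{-3}$ bits, whereas the optimum is $\varepsilon^{-5/2}$ up to logarithms.

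## 5. PROOFS

### 5.1. Upper bounds

It suffices to obtain risk $C\varepsilon^2$, since rescaling $\varepsilon$ changes the bounds only by constants. We use two elementary facts.

**Lemma 5.1**
Suppose that $w_i>\varepsilon$ for all $i$, and that $\#\{i:w_i>z\}\le M(\varepsilon/z)^\beta$ for $z\ge\varepsilon$, where $\beta>0$ is fixed. Then the ellipsoid $\sum v_i^2/w_i^2\le C$ has a $2\varepsilon$-net of size $2^{O(M)}$.

*Proof.* The coordinates with $2^j\varepsilon<w_i\le2^{j+1}\varepsilon$ lie in a ball of radius $C2^j\varepsilon$ and dimension at most $M2^{-j\beta}$. By comparison of volumes, this ball has a $2^{-j}\varepsilon$-net whose size has logarithm $O\{M2^{-j\beta}(j+1)\}$. Take the product over $j\ge0$. ∎

**Lemma 5.2**
Let $F$ and $\hat F$ be distribution functions on $[0,1]$, where $F$ has a density between $1/4$ and $4$. Then
$$\tfrac14\|\hat F-F\|_2^2\le\|\hat F^{-1}-F^{-1}\|_2^2\le4\|\hat F-F\|_2^2.$$

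*Proof.* The two squared norms are the integrals of $2|p-F(y)|$ and $2|y-F^{-1}(p)|$ over the region between the graphs. The ratio of these integrands lies in $[1/4,4]$. ∎

*Upper bound in Theorem 4.1.* Orthogonality of the derivatives of the Legendre polynomials [14] gives
$$\int_0^1\{x(1-x)\}^s g^{(s)}(x)^2\,dx=\sum_{\nu\ge s}\frac{(\nu+s)!}{(\nu-s)!}\langle g,\phi_{\nu+1}\rangle^2.$$
Applying this in each coordinate shows that a regular margin satisfies
$$\sum_a\bar a^{\,2s}\theta_a^2\le C.\tag{2}$$
Truncation therefore contributes squared error at most $C\varepsilon^2$. The number of retained basis functions and their Lipschitz constants are polynomial in $1/\varepsilon$, so binning contributes at most $\varepsilon^2$.

At most $\varepsilon^{-m/s}$ functions are retained, and each has variance at most 2. The total variance is thus at most $2\varepsilon^2$ for either summary. By Lemma 5.1, a table takes $C\varepsilon^{-m/s}$ bits. Rounding to the nearest net point increases an error $e$ to at most $2e+2\varepsilon$. This proves both upper bounds for MD. For CD, the true denominator is at least $1/2$ and the true ratio is at most 4, so forming the ratio changes the error by at most a constant factor. ∎

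*Upper bound in Theorem 4.2.* The integral $\int_0^y\phi_l$ is a combination of $\phi_{l-1},\phi_l,\phi_{l+1}$ with coefficients $O(1/l)$, where $\phi_0=0$ [14]. At $y=1$ it vanishes unless $l=1$. Projection onto distribution functions does not increase the $L^2$ error. Lemma 5.2 therefore gives
$$\|\hat\zeta-\zeta\|_2^2\le C\sum_{a,l}(\hat\theta_{a,l}-\theta_{a,l})^2/l^2.$$

By (2), $\sum(\theta_{a,l}/l)^2/w_{a,l}^2\le C$, so truncation contributes $C\varepsilon^2$. Binning is handled as before. For each $l$, at most $(zl)^{-q/s}$ indices $a$ have $w_{a,l}>z$. The variance is therefore at most
$$\frac2n\sum_{l<\eta}(\varepsilon l)^{-q/s}l^{-2}+\frac2N\sum_{l\ge\eta}(\varepsilon l)^{-q/s}l^{-2}\le C\varepsilon^2.$$
By Lemma 5.1, the number of bits is at most
$$Cd^m\varepsilon^{-q/s}\sum_{l<\eta}l^{-q/s}+Cd\Lambda\varepsilon^{-2-q/s}\eta^{-1-q/s}\,\mathbf 1\{\eta<\eta_0\}.$$
The sum is $O(\eta^{1-q/s})$, $O(\Lambda)$ or $O(1)$ according as $q<s$, $q=s$ or $q>s$. It is empty when $\eta=1$. Choose the best of $\eta=1$, $\eta=\eta_0$ and, if it lies between them, $\eta=\eta_*$. The argument applies to both CQ and PQ. ∎

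*Upper bound in Theorem 4.3.* Rounding the argument to the grid changes $F_S$ by at most $2m\varepsilon$. The total number of grid orthants in all margins is polynomial in $1/\varepsilon$. By Hoeffding's inequality, the largest squared error of their empirical masses has expectation at most $C\Lambda/n\le C\varepsilon^2$.

Dyadic boxes have $R$ shapes, and boxes of one shape are disjoint. Each margin thus has at most $R/\tau$ heavy boxes. Each is stored, with the name of its margin, in $C\Lambda$ bits. Their rounding errors total at most $\varepsilon$ in any orthant.

The remaining part of an orthant has empirical mass at most $R\tau$, and $R\tau\ge\varepsilon$. By Bernstein's inequality and a union bound, some sample of $CR\tau\Lambda/\varepsilon^2$ records, drawn with replacement, estimates all these parts within $\varepsilon$. The total number of bits is at most
$$Cd^mR\Lambda/\tau+CdR\tau\Lambda^2/\varepsilon^2\le C\Lambda^{m+2}d^{(m+1)/2}/\varepsilon.$$
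Alternatively, $C\Lambda/\varepsilon^2$ records alone suffice. ∎

### 5.2. A covering bound for random tables

Take integers $N,t,u\ge1$ and $\kappa_1,\ldots,\kappa_m\ge2$. Form a table with $N$ rows and $m$ groups of columns. Group 1 has $tu$ columns, and each other group has $t$. The entries $V^g_{ij}$ are independent, and those in group $g$ are uniform on the $2\kappa_g$ *symbols* $\pm e_1,\ldots,\pm e_{\kappa_g}\in\mathbb R^{\kappa_g}$. Let $T$ be the array of all the sums
$$\sum_{i=1}^NV^1_{ij_1}\otimes\cdots\otimes V^m_{ij_m},$$
with the Euclidean norm. Put
$$\rho=\min\{t^q\kappa_1\cdots\kappa_m,\ Nt,\ N\log\kappa_1\}.$$

**Lemma 5.3**
There are absolute constants $c_0,\rho_0>0$ such that, if $\rho\ge\rho_0$ and $\mathcal Z$ is any fixed set of at most $\exp(c_0tu\rho)$ arrays, then
$$\Pr\Big\{\min_{Z\in\mathcal Z}\|T-Z\|^2\le c_0Nut^m\Big\}\le\tfrac12.$$

*Proof.* We use the Hanson–Wright inequality [15]. For a vector $\sigma$ of independent uniform signs and a fixed matrix $\Gamma$,
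$$\Pr\{|\sigma^{\mathsf T}\Gamma\sigma-\operatorname{tr}\Gamma|\ge x\}\le2\exp\{-c\min(x^2/\|\Gamma\|_F^2,\ x/\|\Gamma\|_{\rm op})\}.\tag{3}$$

*Step 1: one column.* Put $D=Nt^q$, and let $W$ denote the entries of groups $2,\ldots,m$. For $g\ge2$, let $U_i^g$ be the concatenation of $V^g_{i1},\ldots,V^g_{it}$. For $v=(v_1,\ldots,v_N)$ with $v_i\in\mathbb R^{\kappa_1}$, set
$$T(v)=\sum_iv_i\otimes U_i^2\otimes\cdots\otimes U_i^m.$$
Then $T$ consists of $tu$ pieces $T(v)$, one for each column $v$ of group 1. Given $W$, the pieces are independent.

Write $V^2_{ij}=\sigma_{ij}e_{a_{ij}}$, where the signs $\sigma_{ij}$ are independent of everything else. Then $T(v)=H(v)\sigma$ for a matrix $H(v)$ that is linear in $v$ and does not involve $\sigma$. The entry of $H(v)^{\mathsf T}H(v)$ at $((i,j),(i',j'))$ is
$$\mathbf 1\{j=j',\ a_{ij}=a_{i'j}\}\,\langle v_i,v_{i'}\rangle\prod_{g\ge3}\langle U_i^g,U_{i'}^g\rangle.$$

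For a random column $v$ and $i\ne i'$, we have $E\langle v_i,v_{i'}\rangle^2=1/\kappa_1$, $\Pr(a_{ij}=a_{i'j})=1/\kappa_2$ and $E\langle U_i^g,U_{i'}^g\rangle^2=t/\kappa_g$. The $Nt$ diagonal entries equal $t^{m-2}$. Writing $\|H\|_4=\|H^{\mathsf T}H\|_F^{1/2}$ for the Schatten 4-norm, we obtain
$$E\|H(v)\|_4^4\le Nt^{2m-3}+\frac{N^2t^{m-1}}{\kappa_1\cdots\kappa_m}\le\frac{2D^2}\rho.$$
Call $v$ *tame* if $\|H(v)\|_4^4\le64D^2/\rho$. This property does not depend on $\sigma$, and it fails with probability at most $1/32$.

*Step 2: two columns.* Let $v$ and $v'$ be independent random columns. They agree in at least $3N/4$ rows with probability at most
$$2^N(2\kappa_1)^{-3N/4}\le(2\kappa_1)^{-N/4}\le e^{-\rho/4}.$$
Suppose that they agree in fewer rows and are both tame, and put $\Gamma=H(v-v')^{\mathsf T}H(v-v')$. Distinct symbols have squared distance at least 2, so
$$\operatorname{tr}\Gamma=t^q\sum_i\|v_i-v_i'\|^2\ge D/2.$$
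The triangle inequality for $\|\cdot\|_4$ gives $\|\Gamma\|_F^2\le2^{10}D^2/\rho$.

Obtain $\Gamma_0$ from $\Gamma$ by replacing the eigenvalues above $2^{12}D/\rho$ by zero. These eigenvalues sum to at most $D/4$, so $\operatorname{tr}\Gamma_0\ge D/4$. Also $\|T(v)-T(v')\|^2\ge\sigma^{\mathsf T}\Gamma_0\sigma$. Applying (3) to $\Gamma_0$ with $x=D/8$, we conclude that
$$\Pr\{v,v'\text{ tame},\ \|T(v)-T(v')\|^2\le D/8\}\le3e^{-c\rho}.\tag{4}$$

*Step 3: all columns.* Keep the constant $c$ of (4), and let
$$Q(W)=\sup_z\Pr\{v\text{ tame},\ \|T(v)-z\|^2\le D/32\mid W\}.$$
Two points within squared distance $D/32$ of $z$ are within squared distance $D/8$ of each other. Hence (4) gives $EQ^2\le3e^{-c\rho}$. For large $\rho_0$, Markov's inequality shows that each of the following fails with probability at most $1/8$:

- $Q(W)\le e^{-c\rho/4}$;
- at least three quarters of the columns of group 1 are tame.

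Fix $Z$. If $\|T-Z\|^2\le tuD/128$, then at least three quarters of the pieces are within squared distance $D/32$ of the corresponding pieces of $Z$. When the second event also holds, at least half of the pieces are both tame and close in this sense. Given any $W$ in the first event, this has probability at most $2^{tu}e^{-c\rho tu/8}$. The sum of these bounds over $\mathcal Z$ is at most $1/4$ if $c_0\le1/128$ is small enough and $\rho_0$ is large enough. ∎

### 5.3. From random tables to smooth densities

Put $t=\lfloor d/(2m)\rfloor$ and choose $m$ disjoint groups of $t$ fields. For CQ, take groups $1,\ldots,q$ among the predictors and group $m$ among the responses. Unused fields are independent and uniform, and are omitted from the products below. A margin is *transversal* if it has one field from each group.

Assign $u$ columns of the random table to each field of group 1, and one column to each other field. Put $k_1=u\kappa_1$, and $k_g=\kappa_g$ for $g\ge2$. Cut the axis of a field in group $g$ into $2k_g$ equal cells. Each of its columns owns $2\kappa_g$ of these cells, labelled by the symbols. Row $i$ then selects one cell for each column.

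Fix a smooth $\chi\ge0$, supported in $[-1/4,5/4]$ and equal to 1 on $[1/4,3/4]$, whose integer translates sum to 1. For cell $\nu$, let $\chi_\nu(x)=\chi(2k_gx-\nu)$, periodized with period 1. For a field $j$ in group $g=g(j)$, define
$$p_{ij}=2\kappa_g\sum_{\nu\text{ selected by row }i}\chi_\nu.$$
This is a probability density, and $Ep_{ij}\equiv1$. Let $P_V$ have density $N^{-1}\sum_i\prod_jp_{ij}(x_j)$.

Put $K_S=\prod_{j\in S}2\kappa_{g(j)}$. For a cell $I$ of the margin $S$, let $Y_I$ be $K_S/N$ times the number of rows selecting $I$. That number is binomial with parameters $N$ and $1/K_S$, and
$$f_S(x)=\sum_IY_I\prod_{j\in S}\chi_{I_j}(x_j).\tag{5}$$
In particular, $f_S=Y_I$ on the *core* of $I$, which is the product of the middle halves of its sides. Set $K=\prod_g2\kappa_g$ and $\mu=N/K$. A transversal margin has $K_S=K$ and contains $uK$ cells.

**Lemma 5.4**
There is an integer $C_0=C_0(m,s,L)$ with the following property. Assume (A1), and suppose that $\max_gk_g\le k$, $k\ge\varepsilon^{-1/(s+2)}$ and $\mu=C_0k^{2s}$. Then, with probability tending to one as $\varepsilon\to0$, every $m$-variate margin with $K_S\le K$ is regular and satisfies $\max_I|Y_I-1|\le\mu^{-1/3}$.

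*Proof.* Chernoff's bound gives $\Pr(|Y_I-1|>\mu^{-1/3})\le2\exp(-\mu^{1/3}/3)$. The number of pairs $(S,I)$ is polynomial in $k$. This proves the last assertion, and (5) then gives $1/2\le f_S\le2$.

For the derivatives we use the following consequence of Bousquet's form of Talagrand's inequality [16]. Let $\xi_i$ be independent, identically distributed and centred in a finite-dimensional Hilbert space. Suppose that $\|\xi_i\|\le M$ and $E\langle w,\xi_i\rangle^2\le v^2$ for all unit vectors $w$. Then, with probability at least $1-e^{-x}$,
$$\Big\|N^{-1}\sum_i\xi_i\Big\|\le C\{MN^{-1/2}+v(x/N)^{1/2}+Mx/N\}.\tag{6}$$

Let $1\le|\alpha|\le s$ and $\xi_i=\partial^\alpha\prod_{j\in S}p_{ij}$. These are centred elements of $L^2$, and their average is $\partial^\alpha f_S$. At most two of the $\chi_\nu$ are non-zero at any point. Hence, for a field of group $g$,
$$\|p_{ij}^{(a)}\|_2^2\le C\kappa_gk_g^{2a},\qquad0\le a\le s.$$
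We may therefore take $M^2=CKk^{2s}$.

For $a\ge1$ the function $p_{ij}^{(a)}$ is centred, and independence of the columns gives
$$E\langle w,p_{ij}^{(a)}\rangle^2\le2\kappa_g\sum_\nu\langle w,\chi_\nu^{(a)}\rangle^2\le C\kappa_gk_g^{2a-1}\|w\|_2^2.$$
Apply this to one differentiated factor of $\xi_i$, conditionally on the other factors. It follows that we may take $v^2=CKk^{2s-1}$.

Now use (6) with $x=k$. Since $N\ge k^2$, it gives $\|\partial^\alpha f_S\|_2\le Ck^s\mu^{-1/2}$, which is at most $L$ when $C_0$ is large. A union bound over $(S,\alpha)$ completes the proof. ∎

In a transversal margin, let $\bar Y_I$ be the mean of $Y_I$ over the last index, with the others fixed. On the core of $I$, the conditional density of the last field given the others equals $Y_I/\bar Y_I$.

**Lemma 5.5**
Let $\rho\ge\rho_0$ and $c_1=2^{-m-2}c_0$. Suppose that, with probability at least $3/4$, one of $2^B$ fixed arrays approximates $(Y_I)$ with mean squared error at most $c_1/\mu$, the mean being over all cells of all transversal margins. Then $B\ge c_0tu\rho$.

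Under the hypotheses of Lemma 5.4, the same holds with $Y_I/\bar Y_I$ in place of $Y_I$, and in either case
$$B\ge c\,d\,uK\min\{d^q,\ \mu\log\kappa_1\}.\tag{7}$$

*Proof.* Each entry of $T$ is $\mu$ times an alternating sum of $2^m$ values $Y_I$, and different entries use different cells. There are $t^muK$ cells in all. An approximation with mean squared error $e^2$ therefore yields an array $\hat T$ with
$$\|\hat T-T\|^2\le2^m\mu^2t^muKe^2=2^m\mu e^2\,Nut^m.$$
Lemma 5.3 applies whenever $e^2\le4c_1/\mu$, which proves the first assertion.

On the event of Lemma 5.4,
$$Y_I/\bar Y_I=Y_I+(1-\bar Y_I)+O(\mu^{-2/3}).$$
The middle term does not depend on the last index, so it cancels in every alternating sum. The squared remainder is $o(1/\mu)$. This proves the second assertion.

Finally, the term $Nt$ in $\rho$ is redundant under these hypotheses. This is clear if $t\ge\log\kappa_1$. Otherwise $t^{m-2}\le(\log k)^{m-2}\le\mu$, so $t^qK\le Nt$. Since $t\asymp d$ and $N=\mu K$, (7) follows. ∎

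### 5.4. Lower bounds

Suppose that a $B$-bit summary has risk at most $\varepsilon^2$. Whenever $P_V$ belongs to the class, at least one of the $2^B$ decoder outputs has loss at most $\varepsilon^2$ at $P_V$. The transversal margins, with group $m$ as response, make up at least a fixed fraction of the requests. Their average loss is thus at most $C\varepsilon^2$. Below, $\delta$ is a small constant chosen after $C_0$.

*Lower bound in Theorem 4.1.* Take $u=1$, all $\kappa_g$ equal to $k=\lfloor(\delta/\varepsilon)^{1/s}\rfloor$, and $N=C_0k^{2s}K$. By Lemma 5.4, $P_V$ belongs to the class with probability tending to one.

Average the decoded density over each core. By Jensen's inequality, this estimates $Y_I$ in MD, or $Y_I/\bar Y_I$ in CD, with mean squared error at most $C\varepsilon^2$. Since $\mu\varepsilon^2\le C_0\delta^2$, Lemma 5.5 applies for small $\delta$. Substituting $K\asymp\varepsilon^{-m/s}$, $\mu\asymp\varepsilon^{-2}$ and $\log k\asymp\Lambda$ in (7) gives the result. ∎

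*Lower bound in Theorem 4.2.* Let $\eta$ be an integer with
$$\max(2,\rho_0^{1/2})\le\eta\le(\delta/\varepsilon)^{1/(s+1)}.\tag{8}$$
Let $k$ be the largest multiple of $\eta$ not exceeding $\{\delta/(\varepsilon\eta)\}^{1/s}$. Then $k\ge\eta$, $k\asymp(\varepsilon\eta)^{-1/s}$ and $k\ge c\eta_0$. Take $N=C_0k^{2s}K$, with the following choices.

- For CQ, put $u=1$, $\kappa_1=\cdots=\kappa_q=k$ and $\kappa_m=\eta$.
- For PQ, put $u=k/\eta$ and $\kappa_1=\kappa_2=\eta$.

In both cases every margin that must be regular has $K_S\le K$. In PQ this includes pairs within group 1, which is the reason for giving those fields several columns. Thus Lemma 5.4 applies. Moreover $\rho\ge\rho_0$, $uK\asymp k^q\eta$ and $\mu\asymp(\varepsilon\eta)^{-2}$.

For each $x$, project the decoded quantile function onto the non-decreasing functions with values in $[0,1]$, and invert it. By Lemma 5.2, the resulting $\hat F(y|x)$ has average integrated squared error at most $C\varepsilon^2$.

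Fix a smooth probability density $\omega$ supported in $(1/4,3/4)$. For the response cell $\nu$, put $\omega_\nu(y)=2\eta\,\omega(2\eta y-\nu)$. If $I=(I',\nu)$ and $x$ lies in the core of $I'$, then integration by parts gives
$$-\int\omega_\nu'(y)F(y|x)\,dy=Y_I/\bar Y_I.$$
Replace $F$ by $\hat F$ and average over the core of $I'$. The functions $\omega_\nu'$ have disjoint supports and squared norm $C\eta^3$, and there are $2\eta$ of them. By the Cauchy–Schwarz inequality, the resulting estimates have mean squared error at most $C\eta^2\varepsilon^2$.

Since $\mu\eta^2\varepsilon^2\le C_0\delta^2$, Lemma 5.5 applies for small $\delta$, and (7) gives
$$B\ge c(\varepsilon\eta)^{-q/s}\min\{d^m\eta,\ d\varepsilon^{-2}\eta^{-1}\log\kappa_1\}.\tag{9}$$
Every point of $[1,\eta_0]$ is within a constant factor of an integer satisfying (8). Such a change of $\eta$ alters the expression in (1) only by a constant factor.

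For CQ, $\log\kappa_1\asymp\Lambda$, so (9) gives $B\ge cG$. For PQ, $\log\kappa_1=\log\eta\ge\log2$, so $B\ge cG/\Lambda$. If $s\ge2$ and $d\le\varepsilon^{-2+\gamma}$, the maximizer $\min(\eta_*,\eta_0)$ in (1) is at least a fixed positive power of $1/\varepsilon$. Then $\log\eta\asymp\Lambda$, and $B\ge cG$ for PQ as well. ∎

*Lower bound in Theorem 4.3.* Take $u=1$, all $\kappa_g$ equal to $\kappa=\max\{2,\lfloor(\varepsilon d^{q/2})^{-1/m}\rfloor\}$, and $N=\lfloor c_116^{-m}/(K\varepsilon^2)\rfloor$. Then
$$K\asymp\max\{1,\ (\varepsilon d^{q/2})^{-1}\},\qquad N\asymp\min\{\varepsilon^{-2},\ d^{q/2}\varepsilon^{-1}\}.$$
Since $N/\kappa\ge c\varepsilon^{-1/2}$, Chernoff's bound and (A1) show that all univariate densities of $P_V$ are at most 2 with probability tending to one.

The core of a transversal cell has probability $2^{-m}Y_I/K$. Inclusion–exclusion recovers this probability from $\hat F_S$ within $2^m\varepsilon$. Hence $Y_I$ is recovered with squared error at most $16^mK^2\varepsilon^2\le c_1/\mu$. Finally, $d^qK\ge cN$, so $\rho\ge cN\ge\rho_0$. The first assertion of Lemma 5.5 gives $B\ge cdN$, as required. ∎

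## 6. CONCLUSION

The storage needed by a summary of a wide data set depends on what is to be read from it. Under the stated assumptions, marginal and conditional densities are served optimally by tables or by records. Distribution functions, and conditional quantiles with fewer predictors than derivatives, have a range of $d$ in which a mixture is polynomially better. There, storing the coarse features of each margin and sharing one subsample for the fine features attains the optimal exponents.

Logarithmic gaps remain for $q=s$, for all ordered pairs when $d$ is near or above $\varepsilon^{-2}$, and for distribution functions. We have not determined the order for quantiles given several fields when every field may act as both predictor and response. The upper bounds concern the size of the finished summary, and we make no claim that the constructions minimize computing time or working memory.
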